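# DUPLICATE-BASED TIE-BREAKING CAN TRAP CROSSOVER-BASED EVOLUTIONARY NEURAL ARCHITECTURE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tie-breaking rule that penalizes architectures with the same outer encoding was recently proposed to make crossover more effective in evolutionary neural architecture search (ENAS). The rule treats all outer encodings alike, so it seems to favor no kind of architecture. We show that it does favor one. In a large population of equal fitness, it rewards each cell in proportion to the probability that a mutation changes the cell's outer encoding, and we determine this reward up to lower-order terms. The reward is largest for cells with too few blocks, and it can halt the search. We consider the multiclass classification benchmark MCC with $M$ classes, scored by the geometric mean of the class accuracies and started from small architectures. With uniform tie-breaking, $(\mu+1)$-ENAS with crossover finds an optimum in expected time $\mathcal O(\mu M^{5/3})$. With the duplicate-based rule, it needs $e^{\Omega(\sqrt M)}$ evaluations with overwhelming probability, although its population stays diverse. This holds for every constant mutation strength, once the number of regions per class is a large enough constant and $\mu$ is a large enough polynomial.

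## 1 INTRODUCTION

Evolutionary neural architecture search (ENAS) designs networks by mutating, recombining and selecting architectures (Real et al., 2019). Its encodings are often redundant, since an added block may contribute nothing to the network. It is therefore attractive to regard functionally equal architectures as duplicates and to keep only one of them.

The runtime analysis of ENAS began with mutation-based algorithms for binary classification (Lv et al., 2024) and for the multiclass benchmark MCC (Lv et al., 2025). Anonymous (2026) added crossover and proposed a duplicate-based tie-breaking rule. The rule compares *outer encodings*, which record what each cell contributes and ignore redundant blocks. That work reports a smaller runtime upper bound and faster experimental runs with the rule than with uniform tie-breaking. This agrees with results on bit strings, where diversity-preserving tie-breaking helps crossover on ONEMAX (Sudholt, 2017), JUMP (Dang et al., 2016) and LEADINGONES (Cerf & Lengler, 2024).

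Diversity mechanisms are also known to have costs. Friedrich et al. (2009) proved that the choice between diversifying search points and diversifying fitness values can separate polynomial from exponential runtime on plateaus. Storch (2008) found both strengths and weaknesses of avoiding identical search points. These analyses concern mutation-only algorithms on bit strings. Closest to the mechanism studied here, Lehman & Stanley (2013) argued, with support from simulations, that phenotypic niches of limited capacity favor individuals whose mutations often change the phenotype. To our knowledge, this effect has not been proved for a finite population with crossover or connected to runtime.

We ask two questions: (1) which architectures does the duplicate-based rule select for when fitness does not distinguish them, and (2) can this preference change whether ENAS is efficient? Our contributions are as follows.

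1. We derive the selection law of the rule (Theorem 2). The rule acts as an extra fitness term that rewards sensitivity to mutation. The law holds for the actual algorithm, with a population of polynomial size, for exponentially many generations.
2. We prove a superpolynomial separation on MCC scored by the geometric mean. Uniform tie-breaking needs expected time $\mathcal O(\mu M^{5/3})$ (Theorem 1). Under the duplicate-based rule, every architecture evaluated for $e^{\Omega(\sqrt M)}$ generations misses a constant fraction of the classes entirely (Theorem 3).

Two ideas come from population genetics. Recombination keeps loci nearly independent under weak selection (Kimura, 1965; Nagylaki, 1993), and a principal eigenvector describes where a population settles on a neutral network (van Nimwegen et al., 1999). Our main technical task is to prove near-independence in the presence of duplicate removal, with an error smaller than the force of order $1/M$ that acts on one cell.

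## 2 PRELIMINARIES

This section defines the problem and the algorithm. Asymptotic statements refer to $M\to\infty$, with the parameters $r$, $c$ and $n_0$ below fixed. We write $L=M-1$.

### 2.1 MULTICLASS CLASSIFICATION PROBLEM

MCC (Lv et al., 2025) divides the unit disk into $n=2rM$ sectors, where $r\ge2$. Each sector consists of a triangle and a segment, and each class owns $2r$ triangles and $2r$ segments. A segment occupies the fraction $\vartheta=1-\frac{n}{2\pi}\sin\frac{2\pi}{n}=\Theta(M^{-2})$ of its sector.

An architecture $x=(x^1,\dots,x^L)$ has $L$ cells. A cell $s=(n_A,n_B,n_C)\in\mathbb N_0^3$ lists its numbers of blocks of three types, and $|s|$ denotes their sum. The numbers of triangles and segments of its class that the cell covers are
$$I(s)=\min\{n_B+n_C,\,2r\},\qquad J(s)=\min\{n_A+\min\{n_B,r\},\,2r\}.$$
The class accuracies are
$$a_m(x)=\frac{(1-\vartheta)I(x^m)+\vartheta J(x^m)}{2r}\quad(m\le L),\qquad a_M(x)=1-\frac{\vartheta\epsilon_x}{2r},$$
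where $\epsilon_x=\max\{0,\min\{n_B-r,\,r-n_C\}\}$ is evaluated at the last cell.

Earlier work maximizes the arithmetic mean of the $a_m$. We use their geometric mean, a standard score when no class may be neglected (Sun et al., 2006).

**Definition 1 (G-mean Fitness).** *The fitness of $x$ is $\mathcal G(x)=\big(\prod_{m=1}^M a_m(x)\big)^{1/M}$.*

Both means have the same optimal architectures. We have $\mathcal G(x)=0$ exactly when some cell is *empty*, that is, equal to $(0,0,0)$. We call the set of such architectures the *plateau*.

### 2.2 (μ+1)-ENAS

We study the algorithm of Anonymous (2026) with one offspring per generation. Its mutation probability is $p=c/L$ for a constant $c>0$.

**Definition 2 (Mutation Operation).** *Choose a block type uniformly. With probability $1/3$ each, add a block of this type, delete one, or convert one into a uniformly chosen other type. Deleting or converting an absent block has no effect.*

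Let $P$ be the transition matrix of this operation. Each possible addition or deletion has probability $1/9$, and each possible conversion has probability $1/18$. Hence $P$ is symmetric.

> **Algorithm 1** $(\mu+1)$-ENAS with Crossover
>
> Create $\mu$ architectures with all block counts independent and uniform in $[0..n_0]$. Then repeat:
> 1. Draw parents $x,x'$ independently and uniformly from the population.
> 2. With probability $1/2$, form $w$ by taking each cell independently and uniformly from $x$ or $x'$. Otherwise let $w=x$.
> 3. Form $z$ by applying the mutation operation to each cell of $w$ independently with probability $p$.
> 4. Add $z$ and keep the $\mu$ fittest individuals, using a tie-breaking rule.

The runtime is the number of evaluations until an optimum is evaluated. We let $n_0\ge1$ be any constant. This differs from the range $[0..n/4]$ stated by Anonymous (2026). With that range, all counts of a random architecture are at least $r$ with probability $e^{-6}-o(1)$, so a large population contains an optimum from the start. Lv et al. (2025) use $[1..r]$ for their lower bound. For our results it matters that initial cells can be empty.

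## 3 RUNTIME ANALYSIS UNDER UNIFORM TIE-BREAKING

This section provides the baseline, in which ties are broken uniformly at random.

### 3.1 ANALYSIS OUTLINE

For a population $\xi$, let $\nu$ be its uniform distribution and $\nu_m$ the distribution of its $m$-th cell. We write $\nu(h)$ for the mean of $h$. For a statistic $\Phi$ of the population, let
$$\Delta\Phi=\mu\,\mathbb E[\Phi(\xi')-\Phi(\xi)\mid\xi],$$
where $\xi'$ is the next population. For a function $g$ on cells, let $\Lambda g(s)=\sum_{s'}P(s,s')(g(s')-g(s))$.

**Phase 1: Leaving the plateau.** If all fitness values tie, a uniformly random one of the $\mu+1$ individuals is removed. Since $w^m$ has distribution $\nu_m$,
$$\Delta\nu_m(g)=\frac{\mu}{\mu+1}\,p\,\nu_m(\Lambda g).\tag{1}$$
In expectation, each cell therefore performs a three-dimensional random walk, and empty cells become rare.

**Phase 2: Climbing.** Off the plateau, every non-optimal cell can be improved by adding one block.

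### 3.2 ANALYSIS RESULT

**Theorem 1.** *For every $\mu\ge1$, the expected runtime of Algorithm 1 with uniform tie-breaking on $\mathcal G$ is $\mathcal O(\mu M^{5/3})$.*

The proof is in Appendix A.2.1. Its treatment of Phase 2 applies to every tie-breaking rule, so the separation in the next section arises entirely on the plateau.

## 4 RUNTIME ANALYSIS UNDER DUPLICATE-BASED TIE-BREAKING

This section identifies the preference of the duplicate-based rule and derives its effect on the runtime.

### 4.1 DUPLICATE-BASED TIE-BREAKING RULE

The outer encoding of a cell is $\hat s=(I(s),J(s))$, and that of an architecture is $\hat x=(\hat x^1,\dots,\hat x^L)$. The rule of Anonymous (2026) selects tied individuals one at a time. Each choice is uniform among the remaining individuals whose outer encoding has been selected least often.

Suppose that all fitness values tie and the population has distinct outer encodings. The rule then has two cases, and both preserve distinctness.

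- If $\hat z$ is new, a uniformly random one of the $\mu+1$ individuals is removed.
- If $\hat z=\hat y$ for a member $y$, one of $y$ and $z$ is removed, each with probability $1/2$.

**Definition 3 (Sensitivity).** *A move $s\to s'$ is* silent *if $\hat s'=\hat s$. The* sensitivity *$\sigma(s)$ is the probability that a mutation operation on $s$ is not silent.*

Mutation preserves the outer encoding of $x$ with probability $q(x)=\prod_j(1-p\sigma(x^j))$. We write $\bar q=\nu(q)$, and define $\Lambda_0g$ like $\Lambda g$ but with the sum restricted to silent moves. The most sensitive cells form the set
$$D=\{s:\ n_A,n_B,n_C\ge1,\ \ n_B<r,\ \ n_A+n_B<2r,\ \ n_B+n_C<2r\}.$$
No cell in $D$ is optimal. The following lemma is proved in Appendix A.1.

**Lemma 1.** *We have $\sigma=1$ on $D$ and $\sigma\le17/18$ elsewhere. There is a function $\psi:\mathbb N_0^3\to[0,1]$, positive exactly on $D$, such that $\Lambda_0\psi=0$ and $\Lambda\psi\ge-\frac{2\pi^2}{3r^2}\psi$.*

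### 4.2 ANALYSIS OUTLINE

**Step 1: Decomposition.** A copied offspring with only silent mutations competes with its own parent. An offspring with a new outer encoding competes with everyone. Sensitive parents therefore leave more descendants. We separate this effect from recombination, mutation and accidental duplicates.

**Step 2: Balanced populations.** We introduce conditions stating that cells are nearly independent and that individuals are well separated. Accidental duplicates occur with probability $\mathcal O(1/M)$, which is the order of the effect we seek. A further condition therefore states that they are nearly uncorrelated with every single cell.

**Step 3: Trapping.** When cells from $D$ are rare, their reproductive advantage exceeds the rate at which mutation leaves $D$. Their frequency thus stays bounded away from zero, and deletions supply a constant frequency of empty cells.

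**Step 4: Persistence.** While all conditions hold, each of them has a restoring drift. Hence they hold together for exponentially long.

### 4.3 ANALYSIS RESULT

Let $k=\max\{2,\lceil c\rceil\}$. We assume
$$r\ge16e^{c/2},\qquad M^{2k+2}\le\mu\le e^{M^{1/3}}.\tag{2}$$
For the settings $c=1$ and $c=2$ of Anonymous (2026), it suffices to take $\mu=M^6$ with $r\ge27$ and $r\ge44$, respectively. A function on cells is *simple* if it depends only on the three block counts truncated at $5r$.

**Theorem 2.** *Assume (2), and run Algorithm 1 with the duplicate-based rule on a constant fitness function. With probability $1-e^{-\Omega(M)}$, the following holds in each of the first $e^M$ generations. For every $m\le L$ and every simple $g$ with $|g|\le1$,*
$$\Delta\nu_m(g)=p\Big[\nu_m(\Lambda g)-\frac{\bar q}{4}\,\nu_m(\Lambda_0g)+\frac{\bar q}{2}\operatorname{Cov}_{\nu_m}(\sigma,g)+\mathcal O(M^{-1/5})\Big].\tag{3}$$

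Compared with Eq. (1), there are two new terms. The first slows silent moves. The second is the covariance term that would arise if each cell $s$ added $p\bar q\sigma(s)/2$ to the reproduction rate of its carrier. Since $\bar q\ge e^{-c}-o(1)$, this selection has the same order as mutation.

**Theorem 3.** *Assume (2), and run Algorithm 1 with the duplicate-based rule on any fitness function that is constant on the plateau. There is a constant $\gamma>0$ such that, with probability $1-e^{-\Omega(\sqrt M)}$, every architecture evaluated within $e^{\gamma\sqrt M}$ generations has at least $\gamma M$ empty cells. In particular, the expected runtime on $\mathcal G$ is $e^{\Omega(\sqrt M)}$.*

The proofs are in Appendices A.2.2 and A.2.3. Theorem 3 also covers the worst-class accuracy and the harmonic mean of the class accuracies. The failure does not come from a loss of diversity: throughout this period, two random members differ in the outer encodings of $\Omega(M)$ cells on average.

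## 5 CONCLUSION

Breaking ties by duplicates of the outer encoding selects for cells that are sensitive to mutation. On MCC, the most sensitive cells have too few blocks. Under the geometric mean, this preference turns a polynomial runtime into $e^{\Omega(\sqrt M)}$. The choice of what counts as a duplicate thus determines a hidden objective of the search.

Our results are asymptotic and concern large populations with one offspring per generation. They do not contradict the gains reported for small populations under the arithmetic mean. Our proof uses crossover to keep the cells nearly independent, but we have not shown that crossover is necessary for the trap. It also remains open how small $\mu$ and $r$ can be.

## REFERENCES

Anonymous. Runtime analysis of crossover-based evolutionary neural architecture search for multiclass classification problems. Under review at ICLR 2027, 2026.

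S. Cerf and J. Lengler. How population diversity influences the efficiency of crossover. In *PPSN*, pp. 102–116, 2024.

D.-C. Dang, T. Friedrich, T. Kötzing, M. S. Krejca, P. K. Lehre, P. S. Oliveto, D. Sudholt, and A. M. Sutton. Escaping local optima using crossover with emergent or reinforced diversity. arXiv:1608.03123, 2016.

B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

T. Friedrich, N. Hebbinghaus, and F. Neumann. Comparison of simple diversity mechanisms on plateau functions. *Theoretical Computer Science*, 410(26):2455–2462, 2009.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

M. Kimura. Attainment of quasi linkage equilibrium when gene frequencies are changing by natural selection. *Genetics*, 52:875–890, 1965.

J. Lehman and K. O. Stanley. Evolvability is inevitable: Increasing evolvability without the pressure to adapt. *PLoS ONE*, 8(4):e62186, 2013.

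Z. Lv, C. Bian, C. Qian, and Y. Sun. Runtime analysis of population-based evolutionary neural architecture search for a binary classification problem. In *GECCO*, pp. 358–366, 2024.

Z. Lv, C. Qian, Y. Liu, J. Fan, and Y. Sun. Runtime analysis of evolutionary NAS for multiclass classification. In *ICML*, 2025.

T. Nagylaki. The evolution of multilocus systems under weak selection. *Genetics*, 134:627–647, 1993.

E. Real, A. Aggarwal, Y. Huang, and Q. V. Le. Regularized evolution for image classifier architecture search. In *AAAI*, pp. 4780–4789, 2019.

T. Storch. On the choice of the parent population size. *Evolutionary Computation*, 16(4):557–578, 2008.

D. Sudholt. How crossover speeds up building block assembly in genetic algorithms. *Evolutionary Computation*, 25(2):237–274, 2017.

Y. Sun, M. S. Kamel, and Y. Wang. Boosting for learning multiple classes with imbalanced class distribution. In *ICDM*, 2006.

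E. van Nimwegen, J. P. Crutchfield, and M. Huynen. Neutral evolution of mutational robustness. *PNAS*, 96:9716–9720, 1999.

N. Th. Varopoulos. Isoperimetric inequalities and Markov chains. *Journal of Functional Analysis*, 63:215–239, 1985.

W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

## A APPENDIX

### A.1 SENSITIVITY OF CELLS

*Proof of Lemma 1.* On $D$ and its neighbors, $\hat s=(n_B+n_C,\,n_A+n_B)$. All twelve moves are possible in $D$ and change this pair, so $\sigma=1$ on $D$.

Outside $D$, the first applicable case below gives a silent operation of probability at least $1/18$.

- If some count is zero, delete a block of that type.
- If $n_B\ge r$, convert a C-block into a B-block.
- If $n_A+n_B\ge2r$, add an A-block.
- If $n_B+n_C\ge2r$, add a C-block.

The restriction of $P$ to $D$ is symmetric. It is irreducible because deletions lead within $D$ to $(1,1,1)$. Let $\rho$ be its largest eigenvalue and $\psi$ the positive eigenvector with maximum $1$, extended by zero. Then $\Lambda\psi=-(1-\rho)\psi$ on $D$ and $\Lambda\psi\ge0$ elsewhere.

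The test function $\prod_{V\in\{A,B,C\}}\sin(\pi n_V/r)$, supported on $[1..r-1]^3\subseteq D$, has Rayleigh quotient
$$\tfrac23\cos\tfrac\pi r+\tfrac13\cos^2\tfrac\pi r\ \ge\ 1-\tfrac{2\pi^2}{3r^2}.$$
This bounds $\rho$ from below. Finally, no silent move starts in $D$, and by symmetry none ends there. Hence $\Lambda_0\psi=0$. □

### A.2 PROOFS

#### A.2.1 Proof of Theorem 1

**Phase 1.** We use a theorem of Varopoulos (1985); see Woess (2000, Section 14). If a symmetric stochastic matrix satisfies $\sum_{s\in B,s'\notin B}P(s,s')=\Omega(|B|^{2/3})$ for all finite sets $B$, then $\sup_{s,s'}P^N(s,s')=\mathcal O(N^{-3/2})$.

Our matrix satisfies this hypothesis. By the Loomis–Whitney inequality, at least $|B|^{2/3}$ lines parallel to some axis meet $B$. From the top point of $B$ on each line, an addition leaves $B$ with probability $1/9$.

Consider the algorithm on a constant fitness function, started from any population. By Eq. (1), the expected distribution of cell $m$ after $t$ generations is $\mathbb E[\nu_mP^N]$, where $N\sim\operatorname{Bin}(t,p/(\mu+1))$. Take $t=\lceil C\mu L^{5/3}\rceil$ with a large constant $C$. By the theorem above and a Chernoff bound for $N$, a random member then has at most $1/2$ empty cells in expectation. So it lies off the plateau with probability at least $1/2$.

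The run on $\mathcal G$ agrees with this process until it first evaluates a point off the plateau. Repeating the argument shows that Phase 1 takes expected time $\mathcal O(\mu M^{5/3})$.

**Phase 2.** Let $V=-\sum_{m=1}^M\ln a_m$ for a fittest member. This potential never increases. Assign the share $-\ln a_m$ to cell $m$, and also assign $-\ln a_M$ to the last cell. Adding an A- or C-block never raises $\epsilon_x$. Consider a cell with a positive share.

- If $I<2r$, the share is $\mathcal O(\ln M)$, and adding a C-block reduces it by $\Omega(1)$.
- If $I=2r$, the share is $\mathcal O(\vartheta)$. If $J<2r$, adding an A-block reduces it by $\Omega(\vartheta)$. Otherwise the cell is the last one and $\epsilon_x=r-n_C>0$, so adding a C-block does the same.

A prescribed single addition to this member is generated with probability at least $p(1-p)^{L-1}/(18\mu)$. Hence $V$ decreases in expectation by at least $\beta V$, where $\beta=\Omega(1/(\mu M\ln M))$. Its positive values lie between $V_{\min}=\Omega(M^{-2})$ and $V_{\max}=\mathcal O(M\ln M)$. The multiplicative drift theorem (Doerr et al., 2012) bounds the expected time to reach $V=0$ by $(1+\ln(V_{\max}/V_{\min}))/\beta=\mathcal O(\mu M\ln^2M)$. □

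#### A.2.2 Proof of Theorem 2

Throughout, the fitness is constant and $\eta=L^{-1/2}$. Let $d(x,y)$ count the cells $j$ with $\hat x^j\ne\hat y^j$. We use $x,x',w,z$ as in Algorithm 1. The number $K\sim\operatorname{Bin}(L,p)$ of cells chosen for mutation is independent of steps 1 and 2. We write $\mathbb E_\times$ for expectation conditional on crossover, and $\mathbb E[\,\cdot\,;\mathsf E]$ for $\mathbb E[\,\cdot\,\mathbf 1_{\mathsf E}]$.

**Step 1: Decomposition.**

Suppose the population has distinct outer encodings. Exactly one of the following events occurs.

- $\mathsf C$ (clone): there is no crossover, and $\hat z=\hat x$.
- $\mathsf A$ (accident): $\mathsf C$ fails, but $\hat z=\hat y$ for a member $y$.
- $\mathsf N$ (novel): $\hat z$ is new.

For a fixed bounded function $h$, let $\tilde h=h-\nu(h)$. Section 4.1 gives
$$\Delta\nu(h)=\tfrac{\mu}{\mu+1}\mathbb E[\tilde h(z);\mathsf N]+\tfrac12\mathbb E[h(z)-h(x);\mathsf C]+\tfrac12\mathbb E[h(z)-h(y);\mathsf A].$$
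Substituting $\mathbf 1_{\mathsf N}=1-\mathbf 1_{\mathsf C}-\mathbf 1_{\mathsf A}$ and $\Pr(\mathsf C\mid x)=q(x)/2$ yields
$$\Delta\nu(h)=\mathrm{Rec}+\mathrm{Sel}+\mathrm{Mut}+\mathrm{Acc}+\mathcal O(\|h\|_\infty/\mu),\tag{4}$$
where
$$\begin{aligned}\mathrm{Rec}&=\tfrac12\mathbb E_\times[\tilde h(w)],&\mathrm{Sel}&=-\tfrac12\nu\big((q-\bar q)h\big),\\ \mathrm{Mut}&=\mathbb E\big[(1-\tfrac12\mathbf 1_{\mathsf C})(h(z)-h(w))\big],&\mathrm{Acc}&=-\tfrac12\mathbb E[\tilde h(z)+\tilde h(y);\mathsf A].\end{aligned}$$

**Step 2: Balanced populations.**

A function $F(x)=\sum_jf_j(x^j)$ is *additive* if each $f_j$ is simple and $|f_j|\le1$. Put $X_F=\eta(F-\nu(F))$, so that $|X_F|\le2\sqrt L$.

The outer encoding of a cell depends only on its counts truncated at $2r$. The cell functions below that are built from it and from at most two mutation steps are therefore simple. In particular, $f=-\frac1{2p}\ln(1-p\sigma)\in[0,1]$ is simple. Define
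$$F_m(x)=\sum_{j\ne m}f(x^j),\qquad X_m=X_{F_m},\qquad q_m=e^{-2pF_m}=\frac{q}{1-p\sigma(x^m)}.$$
For a cell index $m$ and a simple $g$ with $|g|\le1$, let $G(x)=g(x^m)-\nu_m(g)$ and
$$S_1=\sqrt L\,\nu(X_mG),\qquad S_2=\nu(X_m^2G).$$

To measure separation, let
$$\kappa(u,v)=e^{-\eta d(u,v)},\qquad H(u)=\sum_{v\in\xi}\kappa(u,v),\qquad\Gamma=\nu(H).$$
A *close pair* is an ordered pair $(u,v)$ of members with $d(u,v)=1$, and $j$ denotes the cell in which their outer encodings differ. Let $\hat P(s,s')$ be the probability that one operation on $s$ produces the outer encoding $\hat s'$. Define
$$Q=\frac1\mu\sum_{(u,v)\text{ close}}\mathbf 1[j=m],\qquad R=\frac1\mu\sum_{(u,v)\text{ close}}\hat P(u^j,v^j)\big(G(u)+G(v)\big).$$

Finally, let $g_{4r}=\psi$, and let $g_i=\mathbf 1[|s|\le i]$ for $0\le i<4r$. These functions are simple. Put $\psi_{\min}=\min_D\psi$ and
$$\delta_i=60^{\,i-4r}\,\frac{\psi_{\min}}{9(n_0+1)^3},\qquad\delta=\delta_0.$$

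A population is *balanced* if its outer encodings are distinct and, for all $F,m,g,i$ as above:

- **(B1)** $\nu(X_F^2)\le8$ and $\nu(X_F^{2k})\le A$;
- **(B2)** $\Gamma\le4e^c$;
- **(B3)** $S_2\le L^{-1/4}$ and $S_1\le L^{-1/5}$;
- **(B4)** $Q\le L^{-1/5}$ and $R\le L^{-1/5}$;
- **(B5)** $\nu_m(g_i)\ge\delta_i$.

The constant $A$ is fixed in Step 4, and implied constants may depend on it. Replacing $g$ by $-g$ shows that (B3) and (B4) also bound absolute values. Since $k\ge2$, (B1) bounds fourth moments.

**Lemma 2.** *In a balanced population, the following hold for every additive $F$, with $X=X_F$.*

*(a) The $2k$-th moments of $X(w)$ and $X(z)$ are $\mathcal O(1)$. With $q_m^*=e^{-2p\nu(F_m)}$,*
$$q_m=q_m^*\big(1-2c\eta X_m+2c^2\eta^2X_m^2\big)+\mathcal O(\eta^3|X_m|^3),\tag{5}$$
$$q-\bar q=-2cq_m^*\eta X_m+\mathcal O\big(\eta^2(1+X_m^2)\big)=\mathcal O\big(\eta(1+|X_m|)\big).\tag{6}$$
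*Moreover, $\nu(GF)/L$, $\nu(GqF)/L$ and $\mathbb E[G(w)F(w)]/L$ are $\mathcal O(\eta)$.*

*(b) Let $\varphi$ be the number of empty cells, or $\varphi=d(\cdot,v)$ for a fixed $v$. Then*
$$\mathbb E_\times[e^{-\eta\varphi(z)}]=\mathcal O\big(L^{-2}\nu(e^{-\eta\varphi})+e^{-\delta\sqrt L/2}\big),\tag{7}$$
$$\mathbb E[e^{-\eta\varphi(z)};\mathsf N]\le\Big(\frac{1-e^{-c}}2+o(1)\Big)\nu(e^{-\eta\varphi})+\mathcal O(e^{-\delta\sqrt L/2}).\tag{8}$$

*(c) We have $\mathbb E_\times[H(z)]=\mathcal O(L^{-2})$, $\Pr(\mathsf A)=\mathcal O(1/L)$ and $\Pr(\mathsf N)\ge1/2-o(1)$. For $u\in\{x,y,z\}$ and $i\in\{1,2\}$, we have $\mathbb E[|X(u)|^i;\mathsf A]=\mathcal O(L^{i/4-1})$.*

*Proof.* (a) Under crossover,
$$X(w)=\tfrac12\big(X(x)+X(x')\big)+W,\qquad W=\tfrac\eta2\sum_j\pm\big(f_j(x^j)-f_j(x'^j)\big),\tag{9}$$
with independent uniform signs. Given the parents, $W$ is symmetric and has variance at most $1$. By Hoeffding's inequality, each of its moments is bounded by a constant. Together with (B1) and $|X(z)-X(w)|\le2\eta K$, this gives the moment bounds.

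Eq. (5) is the Taylor expansion of $q_m=q_m^*e^{-2c\eta X_m}$, whose exponent is bounded. Eq. (6) follows because $q=q_m+\mathcal O(p)$ and $\nu(X_m)=0$. For the last claim, $G$ is bounded and has mean zero, while $F/L$ and $qF/L$ are within $\mathcal O(\eta)$ of constants in mean.

(b) By (B5), in every position both the empty cell and the set $D$ have frequency at least $\delta$. Their outer encodings differ, so $\nu(\varphi)\ge\delta L$. As $\varphi$ is additive, its fourth moment gives $\nu(\varphi\le\delta L/2)=\mathcal O(L^{-2})$. By Cauchy–Schwarz,
$$\nu(e^{-\eta\varphi/2})\le\mathcal O(L^{-1})\,\nu(e^{-\eta\varphi})^{1/2}+e^{-\delta\sqrt L/4}.$$
Averaging over the crossover choices cell by cell gives
$$\mathbb E_\times[e^{-\eta\varphi(w)}]\le\cosh(\eta/2)^L\,\nu(e^{-\eta\varphi/2})^2\le e^{1/8}\,\nu(e^{-\eta\varphi/2})^2.$$
Also $\varphi(z)\ge\varphi(w)-K$ and $\mathbb E[e^{\eta K}]=1+o(1)$. This proves Eq. (7). Without crossover, $\mathsf N$ requires $K\ge1$, and $\mathbb E[e^{\eta K};K\ge1]=1-e^{-c}+o(1)$. This proves Eq. (8).

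(c) Sum Eq. (7) over $v\in\xi$, and use (B2) and the upper bound on $\mu$. This gives $\mathbb E_\times[H(z)]=\mathcal O(L^{-2})$. Since $H(z)\ge1$ on $\mathsf A$, accidents with crossover have probability $\mathcal O(L^{-2})$.

Without crossover, the parent $x$ produces the encoding of a member $v\ne x$ with probability at most $p^{d(x,v)}=\mathcal O(p\kappa(x,v))$. Hence $\Pr(\mathsf A)=\mathcal O(1/L)$ by (B2), and $\Pr(\mathsf N)=1-\bar q/2-\Pr(\mathsf A)\ge1/2-o(1)$.

Because the encodings are distinct, an accident without crossover has $y=v$ with probability at most
$$\frac1\mu\sum_{u\in\xi}p^{d(u,v)}\le\frac{(1+(2r+1)^2p)^L}{\mu}=\mathcal O(1/\mu).$$
For accidents with crossover, we use $X^4\le16L^2$. Thus $\mathbb E[X(y)^4;\mathsf A]=\mathcal O(1)$. The same bound holds for $x$ and $z$ by (B1) and part (a). Hölder's inequality finishes the proof. □

**Lemma 3.** *In a balanced population, write $\mathfrak m_i=\nu(X_F^i)$. For a constant $C_k$ depending only on $k$,*
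$$\begin{aligned}
\Delta\mathfrak m_2&\le\tfrac12-\tfrac14\mathfrak m_2+o(1),\\
\Delta\mathfrak m_{2k}&\le-\tfrac12(e^{-c}-2^{1-2k})\,\mathfrak m_{2k}+C_k\big(1+\mathfrak m_{2k}^{1-1/k}\big)+o(1),\\
\Delta\Gamma&\le1-e^{-c}\Gamma+o(1),\\
\Delta S_2&=-\tfrac38S_2+\mathcal O(\eta),\\
\Delta S_1&=-\tfrac14S_1+\mathcal O(L^{-1/4}),\\
\Delta\Phi&=-2\Pr(\mathsf N)\,\Phi+\mathcal O(\eta)\qquad\text{for }\Phi\in\{Q,R\}.
\end{aligned}$$

*Proof.* *Recentering.* The functions $X=X_F$ and $G$ are centered at the current means. We first keep them fixed. For $h=X$ and $h=G$, we have $\mathrm{Rec}=0$. The other terms of Eq. (4) are $\mathcal O(\eta)$, by Lemma 2 and because cell $m$ is mutated with probability $p$. Thus $\Delta\nu(X)$ and $\Delta\nu(G)$ are $\mathcal O(\eta)$.

One generation moves these means by $\mathcal O(\sqrt L/\mu)$ and $\mathcal O(1/\mu)$. By the binomial theorem, recentering adds
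$$-i\,\nu(X^{i-1}G^l)\,\Delta\nu(X)-l\,\nu(X^iG^{l-1})\,\Delta\nu(G)+\mathcal O(L^{i/2}/\mu)$$
to the drift of $\nu(X^iG^l)$. This is $\mathcal O(\eta)$ for $\mathfrak m_2$, $\mathfrak m_{2k}$ and $S_2$. For $S_1$, the first two terms vanish. So we may apply Eq. (4) with $X$ and $G$ fixed.

For $h\in\{X^2,X^{2k},X_m^2G\}$, we have $\mathrm{Mut}=\mathcal O(\eta)$. This follows from Lemma 2(a), since $|X(z)-X(w)|\le2\eta K$ and $G$ changes only when cell $m$ is mutated. For $h\in\{X^2,X_m^2G\}$, Eq. (6) and Lemma 2(c) show that $\mathrm{Sel}$ and $\mathrm{Acc}$ are also $\mathcal O(\eta)$.

*Second moment.* By Eq. (9), $\mathbb E_\times[X(w)^2]\le\mathfrak m_2/2+1$. Hence $\mathrm{Rec}\le1/2-\mathfrak m_2/4$.

*Moment of order $2k$.* Expand the $2k$-th power of Eq. (9). The two pure terms in $X(x)$ and $X(x')$ contribute $2^{1-2k}\mathfrak m_{2k}$. Terms with an odd power of $W$ have mean zero. Terms with a positive even power of $W$ involve moments of $X$ of order at most $2k-2$.

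The remaining terms are multiples of $\mathfrak m_i\mathfrak m_{2k-i}$. They vanish for $i\in\{1,2k-1\}$. For the other $i$, Hölder's inequality gives $|\mathfrak m_i\mathfrak m_{2k-i}|\le\mathfrak m_2\mathfrak m_{2k-2}\le8\mathfrak m_{2k}^{1-1/k}$. Therefore
$$\mathrm{Rec}\le\tfrac12(2^{1-2k}-1)\,\mathfrak m_{2k}+C_k\big(1+\mathfrak m_{2k}^{1-1/k}\big).$$
Since $h\ge0$ and $(1-p)^L\le q\le1$, we also have $\mathrm{Sel}\le\frac12(1-e^{-c})\mathfrak m_{2k}+o(1)$ and $\mathrm{Acc}\le\Pr(\mathsf A)\mathfrak m_{2k}=o(1)$. Adding these bounds gives the claim.

*The statistic $\Gamma$.* It depends only on outer encodings, so it changes only on $\mathsf N$. The sum of $\kappa$ over ordered pairs of distinct members is $\mu(\Gamma-1)$. On $\mathsf N$, this sum first gains $2H(z)$, and then each pair is destroyed with probability $2/(\mu+1)$. By Eq. (8), summed over $v\in\xi$,
$$\Delta\Gamma\le2\,\mathbb E[H(z);\mathsf N]-\tfrac{2\mu}{\mu+1}\Pr(\mathsf N)(\Gamma-1)\le(1-e^{-c})\Gamma-(\Gamma-1)+o(1).$$

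*The statistic $S_2$.* The function $X_m$ ignores cell $m$. By symmetry, we may assume that $w$ takes this cell from $x$. Eq. (9) then gives
$$\mathbb E_\times[X_m(w)^2G(w)]=\tfrac14S_2+\mathbb E_\times[G(x)W^2].$$
The function $x\mapsto L\,\mathbb E_\times[W^2\mid x]$ is additive. So the last term is $\mathcal O(\eta)$ by Lemma 2(a), and $\mathrm{Rec}=-\frac38S_2+\mathcal O(\eta)$.

*The statistic $S_1$.* Here $h=\sqrt LX_mG$, and the same symmetry gives $\mathrm{Rec}=-S_1/4$. Eq. (6) and (B3) give $\mathrm{Sel}=cq_m^*S_2+\mathcal O(\eta)=\mathcal O(L^{-1/4})$. Lemma 2(c) gives $\mathrm{Acc}=\mathcal O(L^{-1/4})$. For the mutation term, write
$$h(z)-h(w)=\big(F_m(z)-F_m(w)\big)G(w)+\sqrt L\,X_m(z)\big(G(z)-G(w)\big).$$
The value $X_m(z)$ is independent of whether cell $m$ is mutated. Hence the second summand has absolute mean $\mathcal O(p\sqrt L)=\mathcal O(\eta)$. The first summand contributes
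$$p\,\mathbb E\Big[G(w)\sum_{j\ne m}\Lambda f(w^j)\Big]-\frac p4\,\nu\Big(G\sum_{j\ne m}q_j\,\Lambda_0f(x^j)\Big).$$
Since $q_j=q+\mathcal O(p)$, both terms are $\mathcal O(\eta)$ by Lemma 2(a).

*The statistics $Q$ and $R$.* Keep $G$ fixed. Both statistics have the form $\Phi=\mu^{-1}\sum_{\text{close}}\omega(u,v)$. The weight $\omega$ is bounded and depends only on $j$ and on cells $j$ and $m$ of the pair. By (B2), there are $\mathcal O(\mu)$ close pairs.

Let $\Xi$ count the members at distance one from $z$, excluding $x$ if there is no crossover. We claim that $\mathbb E[\Xi;\mathsf A\cup\mathsf N]=\mathcal O(p)$. With crossover, this follows from Lemma 2(c). Without crossover, we have $\hat z\ne\hat x$ on $\mathsf A\cup\mathsf N$. Consider a member $v$ with $d(x,v)=d\ge1$. If $d=1$, then $d(z,v)=1$ requires a mutation in the differing cell, which has probability $p$. If $d\ge2$, it requires mutations in $d-1$ of the differing cells, which has probability at most $dp^{d-1}$. Both bounds are $\mathcal O(p\kappa(x,v))$, so (B2) proves the claim.

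We now compute the expected change of $\mu\Phi$.

- On $\mathsf C$, replacing $x$ by $z$ changes the weight of a pair only if cell $j$ or $m$ was mutated. This contributes $\mathcal O(p)$.
- On $\mathsf A$, replacing $y$ by $z$ affects at most $2(\Xi+1)$ pairs. This contributes $\mathcal O(p)$.
- On $\mathsf N$, each pair is destroyed with probability $2/(\mu+1)$. New pairs counted by $\Xi$ contribute $\mathcal O(p)$. The only other new pairs are $(x,z)$ and $(z,x)$, without crossover.

Using $\Pr(\mathsf A)=\mathcal O(p)$ once more, we obtain
$$\Delta\Phi=-2\Pr(\mathsf N)\Phi+\mathbb E[\omega(x,z)+\omega(z,x);\ \text{no crossover},\ d(x,z)=1]+\mathcal O(p).$$
For $Q$, the middle term is at most $p$. For $R$, replacing $G(z)$ by $G(x)$ costs $\mathcal O(p)$ and turns it into
$$p\,\nu\Big(G\sum_jq_j\,\zeta(x^j)\Big),\qquad\zeta(s)=\sum_{s':\,\hat s'\ne\hat s}P(s,s')\big(\hat P(s,s')+\hat P(s',s)\big).$$
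The function $\zeta$ is simple and bounded, so this is $\mathcal O(\eta)$ by Lemma 2(a).

An individual belongs to $\mathcal O(L)$ close pairs, because encodings are distinct. Hence $\mu^{-1}\sum_{\text{close}}\hat P(u^j,v^j)$, which is $\mathcal O(1)$, changes by $\mathcal O(L/\mu)$ in one generation. Recentering $G$ therefore adds $\mathcal O(|\Delta\nu(G)|+L/\mu)=\mathcal O(\eta)$ to $\Delta R$. □

**Step 3: Trapping.**

**Lemma 4.** *Every balanced population satisfies Eq. (3). If in addition $\nu_m(g_i)\le2\delta_i$, then $\Delta\nu_m(g_i)=\Omega(1/L)$.*

*Proof.* Apply Eq. (4) with $h=G$. Then $\mathrm{Rec}=0$. By Eq. (5) and (B3),
$$\nu(q_mG)=\mathcal O\big((|S_1|+|S_2|)/L+\eta^3\big)=\mathcal O(L^{-6/5}).$$
Since $q=q_m-p\sigma(x^m)q_m$ and $\nu(|q_m-\bar q|)=\mathcal O(\eta)$,
$$\mathrm{Sel}=\frac{p\bar q}2\operatorname{Cov}_{\nu_m}(\sigma,g)+\mathcal O(L^{-6/5}).$$
Similarly,
$$\mathrm{Mut}=p\,\nu_m(\Lambda g)-\frac p4\,\nu\big(q_m\,\Lambda_0g(x^m)\big)=p\,\nu_m(\Lambda g)-\frac{p\bar q}4\nu_m(\Lambda_0g)+\mathcal O(p\eta).$$

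It remains to bound $\mathrm{Acc}$. Accidents with crossover or with $d(x,y)\ge2$ have probability $\mathcal O(L^{-2})$, by Lemma 2(c) and (B2). Each close pair $(u,v)$ gives an accident without crossover, with $(x,y)=(u,v)$, with probability $p\hat P(u^j,v^j)q_j(u)/(2\mu)$.

In these accidents, replacing $G(z)$ by $G(x)$ matters only if cell $m$ was mutated, so it costs $\mathcal O(pQ+p^2)$. As $q_j$ is bounded away from zero, replacing $q_j$ by $\bar q$ costs
$$\mathcal O\big(\eta\,\mathbb E[1+|X_m(x)|;\mathsf A]\big)=\mathcal O(L^{-5/4}).$$
Thus $\mathrm{Acc}=-p\bar qR/4+\mathcal O(pQ+L^{-5/4})=\mathcal O(L^{-6/5})$ by (B4). This proves Eq. (3).

Now take $g=\psi$, and suppose that $\nu_m(\psi)\le2\delta_{4r}$. Then $\nu_m(D)\le2\delta_{4r}/\psi_{\min}\le1/36$. By Lemma 1,
$$\operatorname{Cov}_{\nu_m}(\sigma,\psi)=\nu_m(\psi)\big(1-\nu_m(\sigma)\big)\ge\frac{35}{36\cdot18}\,\nu_m(\psi).$$
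Since $r^2\ge256e^c$, the bracket in Eq. (3) is at least
$$e^{-c}\Big(\frac{35}{1296}-\frac{\pi^2}{384}\Big)\nu_m(\psi)-o(1)\ \ge\ \frac{e^{-c}\delta_{4r}}{1000}-o(1).$$

Finally, let $i<4r$ and $\nu_m(g_i)\le2\delta_i$. The first two terms of the bracket give each move a rate between $\frac34P(s,s')$ and $P(s,s')$. Every cell with $|s|=i+1$ admits a deletion of probability $1/9$. Also $\nu_m(|s|\le i+1)\ge\delta_{i+1}$ by (B5), where for $i=4r-1$ we use $|s|\le4r$ on $D$. The covariance is at least $-\nu_m(g_i)$. So the bracket is at least
$$\tfrac1{12}\big(\delta_{i+1}-\nu_m(g_i)\big)-\tfrac32\nu_m(g_i)-o(1)\ \ge\ \delta_i-o(1).\qquad\square$$

**Step 4: Persistence.**

Our choice of $k$ gives $e^{-c}\ge e^{-k}>2^{1-2k}$. Fix $A$ so large that the second bound of Lemma 3 is at most $-1+o(1)$ whenever $\mathfrak m_{2k}\ge A/2$. We also require $A/4$ to exceed the $2k$-th moment of every $\eta(F-\mathbb EF)$ under the initial product distribution. This is possible by Hoeffding's inequality.

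The moments in (B1) are convex in $F$, and $S_1,S_2,R$ are linear in $g$. It therefore suffices to check $\pm1$-valued simple functions $f_j$ and $g$. This leaves $2^{\mathcal O(L)}$ statistics.

*The initial population.* We show that, with probability $1-e^{-\Omega(L)}$, the initial population is balanced with a factor of two to spare in (B1)–(B5).

By Chernoff bounds and $\mu\le e^{M^{1/3}}$, there is a constant $\alpha\in(0,\delta/2]$ such that, with this probability,
$$\text{distinct members have distance at least }\alpha L,\text{ and each member has at least }\alpha L\text{ empty cells.}\tag{10}$$
Then the encodings are distinct, $\Gamma=1+o(1)$, and $Q=R=0$.

For the other conditions, first center all functions at their true means. The powers $X_F^i$ with $i\le2k$ are bounded by $\mathcal O(L^k)$. By Hoeffding's inequality and (2), each empirical mean is within any fixed constant of its true mean, except with probability $e^{-\Omega(L^2)}$. The same holds for $g_i(x^m)$, whose true mean is at least $9\delta_i$. This gives (B1) and (B5) with the required margin.

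The functions $X_m,G,X_m^2,X_mG,X_m^2G$ are bounded by $\mathcal O(L)$. Their empirical means are within $1/L$ of their true means, with the same failure probability. Since $X_m$ and $G$ are independent under the product distribution, $S_1=\mathcal O(\eta)$ and $S_2=\mathcal O(1/L)$. A union bound completes the claim.

*Later populations.* Let $\tau$ be the first generation with an unbalanced population. We use the standard exponential drift argument of Hajek (1982).

Suppose a statistic $\Phi$ starts at or below $a$. Suppose that in balanced populations its increment is at most $b$ in absolute value and has second moment at most $v$. Suppose also that the increment has mean at most $-\varepsilon$ whenever $\Phi>a$. Put $\theta=\min\{1/b,\varepsilon/v\}$.

Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $e^{\theta\Phi}$ is a supermartingale during each excursion above $a$, up to time $\tau$. Each excursion starts at or below $a+b$. Hence
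$$\Pr\big(\tau\le T,\ \Phi(\xi_\tau)>a+\ell\big)\le T\,e^{1-\theta\ell}.$$

For (B1)–(B4), let $a$ and $\ell$ both be half the stated bound. For (B5), take $\Phi=-\nu_m(g_i)$, $a=-2\delta_i$ and $\ell=\delta_i$. Lemmas 3 and 4 allow the following values, up to constant factors.

| Condition | $b$ | $v$ | $\varepsilon$ | lower bound on $\theta\ell$ |
|---|---|---|---|---|
| (B1) | $L^k/\mu$ | $b^2$ | $1/\mu$ | $\mu/L^{2k}$ |
| (B2) | $\mu^{-1/2}$ | $\mu^{-3/2}$ | $1/\mu$ | $\sqrt\mu$ |
| (B3), (B4) | $L/\mu$ | $b^2$ | $L^{-1/4}/\mu$ | $\mu/L^{5/2}$ |
| (B5) | $1/\mu$ | $b^2$ | $1/(L\mu)$ | $\mu/L$ |

Only the row for (B2) needs a further argument. The kernel
$$\kappa(u,u')=\prod_j\big(e^{-\eta}+(1-e^{-\eta})\mathbf 1[\hat u^j=\hat u'^j]\big)$$
is positive semidefinite with unit diagonal. Cauchy–Schwarz thus gives $H(u)\le\sqrt{\mu\Gamma}$ for every architecture $u$. If a novel $z$ replaces a member $u$, then $\Gamma$ changes by at most $2(H(z)+H(u))/\mu=\mathcal O(\mu^{-1/2})$. The expected absolute change is $\mathcal O(1/\mu)$, by Eq. (8) and (B2). These two bounds give $v=\mathcal O(\mu^{-3/2})$.

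By (2), every entry in the last column is $\Omega(L^2)$. The encodings always remain distinct. A union bound over all statistics therefore gives, for every initial population as above,
$$\Pr(\tau\le T)\le T\,e^{-\Omega(L^2)}.\tag{11}$$
Taking $T=e^M$ and applying Lemma 4 proves Theorem 2. □

#### A.2.3 Proof of Theorem 3

The run agrees with a run on a constant fitness function until it evaluates an architecture without empty cells. It thus suffices to consider constant fitness. Condition on an initial population as in Step 4 above, so that Eqs. (10) and (11) hold.

Let $\varphi$ count empty cells, and put $Y_t=\sum_{u\in\xi_t}e^{-\eta\varphi(u)}$. By Eq. (10), $Y_0\le\mu e^{-\alpha\sqrt L}$. The value of $\varphi$ is determined by the outer encoding, so $Y_t$ changes only on $\mathsf N$. For $t<\tau$, Eq. (8) and $\Pr(\mathsf N)\ge1/2-o(1)$ give
$$\mathbb E[Y_{t+1}-Y_t\mid\xi_t]=\frac{\mu}{\mu+1}\Big(\mathbb E[e^{-\eta\varphi(z)};\mathsf N]-\Pr(\mathsf N)\frac{Y_t}{\mu}\Big)\le\mathcal O(e^{-\alpha\sqrt L}),$$
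because the coefficient of $Y_t/\mu$ is at most $-e^{-c}/2+o(1)$.

Let $T=\lceil e^{\alpha\sqrt L/4}\rceil$, which exceeds $\mu$ for large $M$. Summing the last inequality gives $\mathbb E[Y_{\min\{t,\tau\}}]=\mathcal O(Te^{-\alpha\sqrt L})$ for all $t\le T$.

Let $z_t$ be the offspring of $\xi_t$. We use Eq. (7) when there is crossover, and $\varphi(z)\ge\varphi(x)-K$ otherwise. This yields
$$\mathbb E[e^{-\eta\varphi(z_t)};\,t<\tau]=\mathcal O(Te^{-\alpha\sqrt L}).$$
By Markov's inequality and a union bound, the probability that $\varphi(z_t)\le\alpha L/4$ for some $t<\min\{T,\tau\}$ is
$$\mathcal O\big(T^2e^{-3\alpha\sqrt L/4}\big)=\mathcal O\big(e^{-\alpha\sqrt L/4}\big).$$
By Eq. (11), the event $\tau\le T$ has probability $e^{-\Omega(L^2)}$. The theorem follows with $\gamma=\alpha/5$. □
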